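# A Sharp Trust Region for Influence Diagnostics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum subset influence is a linear forecast of how far a test function moves when a fraction of the data is removed. It is computed from one inverse-Hessian-vector product. We ask how much of the forecast is guaranteed to survive retraining in a nonlinear model, and we answer exactly for logistic regression. Each datapoint has an explicit trust radius, available from the same linear solve. Discounting the positive influence scores by these radii turns their superquantile into a lower bound on the actual effect. Closed-form weights achieve this bound for every design, dimension and sample size, and three-dimensional examples show that it cannot be improved. In well-specified models, the worst-case actual effect is quadratic in the forecast, and we find the sharp constant. For general pseudo self-concordant M-estimators, we prove a two-sided linearization bound that needs no localization of the retrained parameter.

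## 1 INTRODUCTION

Influence diagnostics are used to decide whether a conclusion rests on a small part of the data (Cook and Weisberg, 1982; Broderick et al., 2020). They replace retraining by a derivative with respect to the data weights. Fisher et al. (2022) showed that the resulting maximum subset influence is a superquantile of influence scores. They bounded its statistical error under pseudo self-concordance, as well as the cost of the linear solve behind it.

Their subset guarantee compares one linearized quantity with another. It leaves open whether any change of the data produces the effect that the superquantile forecasts. The usual way to control a linearization confines the retrained parameter to a region where the Hessian barely changes. This requires conditions on the dimension, the conditioning or the amount of data removed. We ask instead: *what does the single linear solve, by itself, prove about retraining?*

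The answer is a trust region in the space of data weights, with one radius per datapoint. Inside this region, any number of points can be downweighted at once, and retraining delivers a fixed share of the forecast. In logistic regression, going beyond the region may deliver nothing more. The proofs use self-concordance along the direction returned by the solve to absorb the nonlinearity point by point, however far the parameter moves.

**Outline.** Section 2 defines the linearized and actual subset influences. Section 3 bounds the linearization error for general M-estimators. Section 4 gives the certificate for generalized linear models, proves its optimality for logistic regression, and treats whole-point removal and inexact solves. Full proofs are in the appendix.

## 2 SUBSET INFLUENCE

Let $P$ be a distribution on $\mathcal Z$, and let $\ell:\mathcal Z\times\mathbb R^p\to\mathbb R_+$ be convex and thrice continuously differentiable in its second argument. Expectations are over $Z\sim P$. Taking $P$ to be an empirical distribution turns our bounds into deterministic statements about a sample.

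A *removal profile* is a bounded measurable function $d\le1$, where $d(z)$ is the fraction of the weight of $z$ that is removed. For a ridge parameter $\gamma\ge0$, let $\theta_d$ minimize
$$F_d(\theta)=\mathbb E\big[(1-d(Z))\,\ell(Z,\theta)\big]+\tfrac\gamma2\|\theta\|^2 .$$
We assume that $F_0$ has a minimizer $\theta_\star$, and write
$$g_z=\nabla\ell(z,\theta_\star),\qquad H_z=\nabla^2\ell(z,\theta_\star),\qquad H=\mathbb E[H_Z]+\gamma\mathbf I .$$

**Influence Scores.** Fix a convex differentiable test function $h$, such as a coefficient or a test loss. Set
$$a=\nabla h(\theta_\star),\qquad b=H^{-1}a,\qquad \phi(z)=\langle b,g_z\rangle .$$
The linear forecast of $h(\theta_d)-h(\theta_\star)$ is $\mathbb E[d\phi]$.

**Maximum Subset Influence.** For $\alpha\in(0,1)$ and integrable $\psi$, let
$$T_\alpha(\psi)=\sup\{\mathbb E[\chi\psi]:0\le\chi\le1,\ \mathbb E\chi=\alpha\}.$$
This is $\alpha$ times the superquantile of $\psi$ at level $1-\alpha$. The largest forecast is $A_\alpha=T_\alpha(\phi)$. When $\gamma=0$ we have $\mathbb E\phi=0$, and therefore
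$$A_\alpha=(1-\alpha)I_\alpha(h),$$
where $I_\alpha(h)$ is the subset influence of Fisher et al. (2022).

**Actual Subset Influence.** The quantity being forecast is
$$J_\alpha=\sup\{h(\theta_d)-h(\theta_\star):0\le d\le1,\ \mathbb E d\le\alpha\},$$
where the supremum is over profiles with a unique minimizer. For $\gamma=0$, these profiles correspond to the distributions $Q$ with $\mathrm dQ/\mathrm dP\le1/(1-\alpha)$ that define $I_\alpha(h)$. We treat the removal of whole points from a sample in Section 4.3.

## 3 ERROR ANALYSIS OF THE LINEARIZATION

**Assumptions.** We write $\|u\|_B^2=\langle u,Bu\rangle$ and assume the following throughout.

(a) The loss is pseudo self-concordant: for some $R<\infty$ and all $z,\theta,u,v$,
$$|D^3\ell(z,\theta)[u,u,v]|\le R\,\|u\|^2_{\nabla^2\ell(z,\theta)}\|v\| .$$

(b) The variables $\ell(Z,\theta_\star)$, $g_Z$ and $H_Z$ are integrable, and $H\succ0$.

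The value of $R$ does not enter our bounds. Let $R_z(v)$ be the smallest constant such that
$$|D^3\ell(z,\theta)[u,u,v]|\le R_z(v)\,\|u\|^2_{\nabla^2\ell(z,\theta)}\quad\text{for all }\theta,u .$$
This is a seminorm in $v$. Fix $M>0$ with $R_Z(b)\le M$ almost surely.

Let $q_z$ solve $H_zq_z=g_z$, which is possible by Lemma 10, and put $\nu_z=\|q_z\|_{H_z}$. The **trust radius** of $z$ is
$$r(z)=\frac{|\phi(z)|}{M\nu_z^2},$$
with $r(z)=0$ if $\phi(z)=0$.

**Example.** In binary logistic regression, let $\pi(z)$ be the fitted probability of the observed label and $U(x)=\langle b,x\rangle$. We can take $M=\|U\|_\infty$. Then $\nu_z^2=(1-\pi)/\pi$ is the squared Pearson residual, and
$$|\phi|=(1-\pi)\,|U|,\qquad r=\pi\,\frac{|U|}{M}. \tag{1}$$

**Linearization Error Bound.** The first result holds for any loss satisfying (a) and (b).

**Theorem 1.** *Suppose that $|d(z)|\,(1+R_z(q_z))\le1/5$ almost surely. Then $\theta_d$ exists, is unique, and*
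$$\big|\langle a,\theta_d-\theta_\star\rangle-\mathbb E[d\phi]\big|\le\frac1{2M}\,\mathbb E\Big[d^2\big(\|b\|_{H_Z}+2M\nu_Z\big)^2\Big].$$

Both the condition and the error are expressed point by point, so there is no limit on how many points are reweighted. The bound involves neither the dimension nor the smallest eigenvalue of $H$, and it assumes nothing about the Hessian after retraining.

*Proof Sketch.* Let $\delta=\theta_d-\theta_\star$. For $\lambda>0$ and $t\le1$, define
$$G_z(t,\delta)=\langle H_zb,\delta\rangle+\big\langle\lambda\delta-b,\ (1-t)\nabla\ell(z,\theta_\star+\delta)-g_z\big\rangle. \tag{2}$$
Testing the optimality conditions against $\lambda\delta-b$ gives
$$\langle Hb,\delta\rangle=\mathbb E\big[G_Z(d(Z),\delta)\big]+\lambda\gamma\|\delta\|^2. \tag{3}$$
For $\lambda\ge M$, self-concordance along $b$ gives $G_z(0,\delta)\ge0$ for every $\delta$. So the untouched points can be ignored. For each remaining point we bound $G_z$ from below uniformly in $\delta$. ∎

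For classification, the theorem becomes a relative error bound inside the trust region.

**Corollary 2.** *Consider multiclass logistic regression with bounded covariates. Let $M$ bound the range, over the classes, of the logit changes induced by $b$. If $|d|\le\varepsilon r$ with $\varepsilon\le1/10$, then*
$$\big|\langle a,\theta_d-\theta_\star\rangle-\mathbb E[d\phi]\big|\le\tfrac92\,\varepsilon\,\mathbb E|d\phi| .$$
*In particular, $J_\alpha\ge T_\alpha(r\phi_+)/20$.*

## 4 CERTIFIED SUBSET INFLUENCE

We now consider generalized linear models, where the constant $1/20$ can be removed. Let
$$\ell(z,\theta)=\Psi(\langle x,\theta\rangle)-y\langle x,\theta\rangle+k(y),$$
with $x$ bounded, $\Psi''>0$ and $|\Psi'''|\le\Psi''$. This covers logistic regression with $y\in\{0,1\}$ and Poisson regression. Write
$$U(x)=\langle b,x\rangle,\qquad c(x)=\Psi''(\langle x,\theta_\star\rangle),\qquad \xi_z(s)=\Psi'(\langle x,\theta_\star\rangle+s)-y .$$
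Fix $M\ge\|U\|_\infty$ with $M>0$. Then $\phi=U\xi_z(0)$, and $r\phi=cU^2/M$ wherever $\phi>0$.

### 4.1 The Certificate

On the set $\mathcal A=\{\phi>0,\ r<1\}$, define
$$\bar d(z)=1-(1-r(z))\,\frac{\xi_z(0)}{\xi_z(U/M)} .$$
For logistic regression, $\mathcal A=\{\phi>0\}$ by (1). Ratios such as $d/\bar d$ are taken to be zero outside $\mathcal A$.

**Theorem 3.** *Let $0\le d<1$ vanish outside $\mathcal A$ and satisfy $\mathbb E[d/\bar d\mid X]\le1$. Then $\theta_d$ exists, is unique, and*
$$h(\theta_d)-h(\theta_\star)\ge\mathbb E\big[(d/\bar d)\,r\phi\big].$$
*Moreover, $r<\bar d<1$ and $\bar d\le3r$ on $\mathcal A$. For logistic regression, $\bar d\le2r$.*

Thus, for any $S\subseteq\mathcal A$, removing the fraction $\bar d$ of each point of $S$ raises $h$ by at least $\mathbb E[r\phi\mathbf 1_S]$. The forecast for removing all of $S$ is $\mathbb E[\phi\mathbf 1_S]$.

**Corollary 4.** *For binary logistic regression, the following hold.*

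*(i) If $0\le d\le r\mathbf 1\{\phi>0\}$, then $h(\theta_d)-h(\theta_\star)\ge\frac12\mathbb E[d\phi]$.*

*(ii) For every $\alpha\in(0,1)$,*
$$J_\alpha\ge T_\alpha(r\phi_+).$$

*(iii) If $\gamma=0$ and the model is well specified, then, with $A_\alpha=(1-\alpha)I_\alpha(h)$,*
$$J_\alpha\ge\min\Big\{\frac{A_\alpha^2}{\alpha M},\ \frac{A_\alpha}4\Big\}.$$

**Remark.** The certificate (ii) costs one linear solve, a pass over the data and a sort, like the original diagnostic. A point with $\pi=0.4$ and $|U|=0.8M$ has $r=0.32$ and $\bar d\approx0.47$. Roughly halving its weight therefore secures 32% of the effect forecast for removing it. For a confidently misclassified point with $\pi=0.01$, part (ii) credits at most 1% of its score. Given $M$, part (iii) also converts any lower confidence bound on $I_\alpha(h)$, such as the one from Fisher et al. (2022, Theorem 5), into one on $J_\alpha$.

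### 4.2 Optimality

These discounts are necessary for every configuration of top-scoring points.

**Theorem 5.** *Fix $M,\eta>0$, finitely many distinct pairs $(U_j,\pi_j)\in(0,M]\times(0,1)$, numbers $\rho_j\in[\pi_j,1]$, and proportions $m_j>0$ summing to one. For every sufficiently small $\alpha$, there is a finitely supported logistic regression problem in $\mathbb R^3$, with $\gamma=0$, linear $h$ and $\|U\|_\infty=M$, that has the following properties.*

*(i) The $\alpha$-fraction with the largest scores consists of atoms $z_j=(x_j,y_j)$ of mass $\alpha m_j$. They satisfy $\phi(z_j)>0$, $U(x_j)=U_j$, $\pi(z_j)=\pi_j$ and $P(y_j\mid x_j)=\rho_j$.*

*(ii) The actual subset influence satisfies*
$$J_\alpha\le(1+\eta)\,\alpha\sum_j m_j\,\frac{r(z_j)\phi(z_j)}{\rho_j}.$$

*(iii) If $\rho_j=\pi_j$ for all $j$, the model is well specified.*

The theorem has three consequences.

- **The certificate is exact in the worst case.** With $\rho_j=1$, the upper bound matches Corollary 4(ii). No profile within the budget beats the closed-form weights by more than a factor $1+\eta$, even one found by exhaustive retraining.
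- **The radius has the right size.** Take one atom with $\rho_1=1$, and remove a fraction $Kr\le1$ of it. The actual effect is at most $(1+\eta)/K$ times the forecast.
- **The quadratic law is sharp.** Take one atom with $\rho_1=\pi_1$. Then $A_\alpha=\alpha U_1(1-\pi_1)$ and
$$J_\alpha\le\frac{1+\eta}{1-\pi_1}\cdot\frac{A_\alpha^2}{\alpha M}.$$
Letting $\pi_1\to0$ shows that Corollary 4(iii) has the best constant at every value of $A_\alpha/(\alpha M)$ in $(0,1/4]$.

*Proof Sketch.* The top-scoring points act on $\theta_2$, while $h$ essentially measures $\theta_1$. A small group with a long covariate vector and a confident prediction couples the two coordinates. Its curvature is large, so the Hessian treats $\theta_1$ and $\theta_2$ as locked together. But the gradient it can exert to increase $\theta_1$ is capped by the mass of its rare label, and this cap equals the certificate in the limit. ∎

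### 4.3 Computational Aspects

**Removing Whole Points.** With a ridge penalty, the fractions $\bar d$ can be used as deletion probabilities.

**Theorem 6.** *Consider logistic regression on $n$ points with $\gamma>0$, and let $S\subseteq\{i:\phi_i>0\}$. Form $T$ by including each $i\in S$ independently with probability $\bar d_i$. With $\beta_i=\|x_i\|^2/(n\gamma)$,*
$$\mathbb E_T\big[h(\theta_{\mathbf 1_T})\big]-h(\theta_\star)\ge\frac1n\sum_{i\in S}r_i\phi_i\Big(1-\frac{2\beta_iM}{|U_i|}\Big).$$
*In particular, removing some subset of $S$ achieves this bound.*

The rounding loss depends only on the individual ratios $\beta_i$. No condition is placed on the joint leverage of $S$.

**Inexact Solves.** In practice $b$ comes from an iterative solver. The certificate degrades only quadratically in the solver's residual.

**Proposition 7.** *Let $\gamma>0$, and define $\phi,U,M,r,\bar d$ from an arbitrary vector $\hat b$ in place of $b$. Then Theorems 1, 3 and 6 hold with an additional error of at most $\|a-H\hat b\|^2/(4M\gamma)$.*

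If $\|\hat b-b\|_H^2\le\varepsilon$, this error is at most $\|H\|_2\,\varepsilon/(4M\gamma)$. The computational bounds in Table 1 of Fisher et al. (2022) are stated for this error criterion, so they also bound the cost of a certificate.

**Related Work.** Broderick et al. (2020) introduced the maximum subset influence and proved its accuracy for small $\alpha$ under regularity conditions. They recommend one refit to obtain a lower bound. A refit verifies a given subset, but does not say in advance whether it, or any other subset, will work. Hu et al. (2024) and Huang et al. (2024) exhibit failures of additive scores in least squares, including cancellation. For least squares, Moitra and Rohatgi (2023) and Rubinstein and Hopkins (2025) certify the opposite conclusion, that no small subset has a large effect.

For nonlinear models, Giordano et al. (2019), Koh et al. (2019) and Weiner et al. (2027) bound the linearization error through uniform control of inverse Hessians. Fisher et al. (2022, Theorem 2) treat a single point under self-concordance, with restrictions involving the effective dimension and $\lambda_{\min}(H)$. Self-concordance is also used for localization under tilts of the distribution in arXiv:2612.10912. Rubinstein and Hopkins (2026) need strong convexity only near the Newton step. They obtain rates that are tight up to logarithms for Gaussian logistic regression, when the dimension and the number of deletions are well below $\sqrt n$.

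Several of these bounds control the whole parameter vector under full deletion, which ours do not. Ours control the test function for every design. To our knowledge, Theorems 3 and 5 give the first exact worst-case relation between influence scores and retraining in a nonlinear model.

The proofs borrow several ideas. Lemma 9 is in the spirit of Bach (2010). Controlling a scalar output with one adjoint solve is the principle of goal-oriented error estimation (Becker and Rannacher, 2001). Theorem 3 compares gradients at two points as in Minty (1962), and Theorem 6 uses the stability argument of Bousquet and Elisseeff (2002).

## 5 CONCLUSION

The linear solve behind the maximum subset influence also yields a trust radius for each datapoint and a certified effect of retraining. For binary logistic regression, the certificate is the best possible as $\alpha\to0$. Our multiclass constant is not sharp, and our guarantee for whole-point removal requires a penalty. Finding the exact multiclass certificate, and the right substitute for the penalty, remain open.

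## References

- F. Bach. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 4, 2010.
- R. Becker and R. Rannacher. An optimal control approach to a posteriori error estimation in finite element methods. *Acta Numerica*, 10, 2001.
- O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2, 2002.
- T. Broderick, R. Giordano, and R. Meager. An automatic finite-sample robustness metric. arXiv:2011.14999, 2020.
- R. D. Cook and S. Weisberg. *Residuals and Influence in Regression*. Chapman and Hall, 1982.
- J. Fisher, L. Liu, K. Pillutla, Y. Choi, and Z. Harchaoui. Statistical and computational guarantees for influence diagnostics. arXiv:2212.04014, 2022.
- R. Giordano, W. Stephenson, R. Liu, M. Jordan, and T. Broderick. A Swiss army infinitesimal jackknife. *AISTATS*, 2019.
- Y. Hu, P. Hu, H. Zhao, and J. W. Ma. Most influential subset selection: challenges, promises, and beyond. *NeurIPS*, 2024.
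- J. Y. Huang, D. R. Burt, Y. Shen, T. D. Nguyen, and T. Broderick. Approximations to worst-case data dropping: unmasking failure modes. arXiv:2408.09008, 2024.
- P. W. Koh, K.-S. Ang, H. Teo, and P. Liang. On the accuracy of influence functions for measuring group effects. *NeurIPS*, 2019.
- G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 29, 1962.
- A. Moitra and D. Rohatgi. Provably auditing ordinary least squares in low dimensions. *ICLR*, 2023.
- I. Rubinstein and S. B. Hopkins. Robustness auditing for linear regression: to singularity and beyond. *ICLR*, 2025.
- I. Rubinstein and S. B. Hopkins. On the accuracy of Newton step and influence function data attributions. *ICML*, 2026.
- T. Weiner, E. Azar, and B. Nadler. A fast algorithm for the most influential subset selection problem. arXiv:2612.49371, 2027.
- Population robustness and uncertainty quantification under local tilts. arXiv:2612.10912, 2026.

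# Appendix

## A Notation Review

We write $\delta=\theta_d-\theta_\star$. For each $z$, let
$$\Gamma_z=\nabla\ell(z,\theta_\star+\delta)-g_z,\qquad N_z^2=\langle\delta,\Gamma_z\rangle\ge0 .$$
The function $G_z(t,\delta)$ of (2) is affine in $t$, with
$$G_z(0,\delta)=\langle b,H_z\delta-\Gamma_z\rangle+\lambda N_z^2,\qquad G_z(1,\delta)=\phi(z)+\langle b-\lambda q_z,H_z\delta\rangle. \tag{4}$$
Convexity of $h$ gives $h(\theta_d)-h(\theta_\star)\ge\langle a,\delta\rangle$, so all lower bounds are proved for $\langle a,\delta\rangle$. Lemmas 8–10 are in Appendix B.3.

## B Linearization Error Bound

### B.1 Proof of Theorem 1

Lemma 10 gives existence and uniqueness. Take $\lambda=2M$ and $v=b-2Mq_z$.

**Step 1. Bound $G_z$.** By (4) and Lemma 9(i), $G_z(0,\delta)\ge MN_z^2$. Since $G_z(d,\delta)=(1-d)G_z(0,\delta)+d\,G_z(1,\delta)$, Lemma 9(ii) gives
$$G_z(d,\delta)\ge d\phi-|d|\,\|v\|_{H_z}N_z+\Big[(1-|d|)M-\tfrac54|d|R_z(v)\Big]N_z^2 .$$
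We have $R_z(v)\le M+2MR_z(q_z)$. The bracket is therefore at least
$$M\big[1-\tfrac52|d|\,(1+R_z(q_z))\big]\ge M/2 .$$
Minimizing over $N_z$ yields
$$G_z(d,\delta)\ge d\phi-\frac{d^2\|v\|_{H_z}^2}{2M}\ge d\phi-\frac{d^2(\|b\|_{H_z}+2M\nu_z)^2}{2M}.$$

**Step 2. Conclusion.** Taking expectations and using (3) with $Hb=a$ proves the lower bound on $\langle a,\delta\rangle$. Replacing $(a,b)$ by $(-a,-b)$ proves the upper bound. ∎

### B.2 Proof of Corollary 2

Fix $z=(x,y)$ with $x\ne0$, since points with $x=0$ contribute nothing. For a parameter direction $v$, let $V_k$ be the induced change in the logit of class $k$. Under the fitted class distribution,
$$\langle g_z,v\rangle=\bar V-V_y,\qquad\|v\|_{H_z}^2=\operatorname{Var}(V),$$
where $\bar V$ is the mean of $V$. At any parameter, the third derivative is the mixed third central moment of the logit changes. Hence $R_z(v)\le\max_kV_k-\min_kV_k$.

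Let $\pi$ be the fitted probability of $y$. A direction with logit changes $-\mathbf 1\{k=y\}/\pi$, up to an additive constant, solves $H_zq=g_z$. Thus $R_z(q_z)\le1/\pi$ and $\nu_z^2=(1-\pi)/\pi$.

The logit changes induced by $b$ differ from that of class $y$ by at most $M$. It follows that
$$|\phi|\le M(1-\pi),\qquad\|b\|_{H_z}^2\le M^2(1-\pi)\le M^2\nu_z^2,\qquad r\le\pi .$$
If $|d|\le\varepsilon r$, then $|d|(1+1/\pi)\le2\varepsilon\le1/5$. Theorem 1 applies and bounds the error by
$$\tfrac92M\,\mathbb E[d^2\nu_Z^2]\le\tfrac92\varepsilon\,\mathbb E|d\phi| .$$
For the last claim, take $d=\chi r\mathbf 1\{\phi>0\}/10$, with $\chi$ as in the definition of $T_\alpha$. The increase in $h$ is at least $0.055\,\mathbb E[\chi r\phi_+]$. ∎

### B.3 Intermediate Results

**Lemma 8.** *Identity (3) holds for every vector $b$, every $\lambda>0$ and every minimizer $\theta_d$ of $F_d$.*

*Proof.* Subtracting the optimality conditions for $\theta_d$ and $\theta_\star$ gives
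$$\mathbb E\big[(1-d)\nabla\ell(Z,\theta_d)-g_Z\big]+\gamma\delta=0 .$$
Take the inner product with $\lambda\delta-b$, and add the result to $\langle Hb,\delta\rangle=\mathbb E\langle H_Zb,\delta\rangle+\gamma\langle b,\delta\rangle$. ∎

**Lemma 9.** *For all $z$ and all $v,\delta\in\mathbb R^p$,*

*(i) $|\langle v,\Gamma_z-H_z\delta\rangle|\le R_z(v)N_z^2$;*

*(ii) $|\langle v,H_z\delta\rangle|\le\|v\|_{H_z}N_z+\frac54R_z(v)N_z^2$.*

*Proof.* Let $B_t=\nabla^2\ell(z,\theta_\star+t\delta)$ and $u(t)=\|\delta\|_{B_t}$. Then $\Gamma_z=\int_0^1B_t\delta\,\mathrm dt$ and $N_z^2=\int_0^1u^2$.

The derivative of $\langle v,B_t\delta\rangle$ is $D^3\ell[\delta,\delta,v]$, whose absolute value is at most $R_z(v)u(t)^2$. Hence $|\langle v,(B_t-B_0)\delta\rangle|\le R_z(v)N_z^2$ on $[0,1]$. Integrating in $t$ proves (i).

The symmetric form $D^3\ell[\cdot,\cdot,v]$ lies between $-R_z(v)B_t$ and $R_z(v)B_t$. Therefore
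$$\Big|\frac{\mathrm d}{\mathrm dt}\|v\|_{B_t}^2\Big|=|D^3\ell[v,\delta,v]|\le R_z(v)\,\|v\|_{B_t}\,u(t).$$
Differentiating $(\|v\|^2_{B_t}+\epsilon)^{1/2}$ and letting $\epsilon\downarrow0$ gives $\|v\|_{B_t}\le\|v\|_{H_z}+\frac12R_z(v)\int_0^tu$. By Cauchy–Schwarz,
$$|\langle v,\Gamma_z\rangle|\le\int_0^1\|v\|_{B_t}u(t)\,\mathrm dt\le\|v\|_{H_z}\int_0^1u+\tfrac14R_z(v)\Big(\int_0^1u\Big)^2 .$$
Since $\int_0^1u\le N_z$, adding (i) proves (ii). ∎

**Lemma 10.** *Each $F_d$ is finite and can be differentiated twice under the expectation. If $d<1$ almost surely, it has a unique minimizer. Moreover, $g_z$ lies in the range of $H_z$.*

*Proof.* Integrating assumption (a) along a segment gives (Bach, 2010, Proposition 1)
$$e^{-R\|\theta-\theta_\star\|}H_z\preceq\nabla^2\ell(z,\theta)\preceq e^{R\|\theta-\theta_\star\|}H_z .$$
With (b), this proves the first claim. It also shows that $\nabla^2F_d\succ0$ when $d<1$ almost surely, which gives uniqueness.

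Existence is clear for $\gamma>0$. For $\gamma=0$, suppose that $\{F_d\le F_d(\theta_\star)\}$ is unbounded. It then contains a ray from $\theta_\star$. Along this ray, each convex function $\ell(z,\cdot)$ is nonincreasing or tends to infinity. Since $\ell\ge0$ and $d<1$, Fatou's lemma shows that the second case has probability zero. So $F_0$ is nonincreasing along the ray, which contradicts $H\succ0$. The sublevel set is thus compact and contains a minimizer.

Finally, if $H_zv=0$, then $\ell(z,\theta_\star+tv)$ is affine in $t$ and nonnegative. Hence $\langle g_z,v\rangle=0$. ∎

## C Certified Subset Influence

### C.1 Proof of Theorem 3

Lemma 10 gives existence and uniqueness. Take $\lambda=M$, and write $s=\langle x,\delta\rangle$ and $s_0=U/M$. Then (2) becomes
$$G_z(t,\delta)=M\Big[cs_0s+(s-s_0)\big((1-t)\xi_z(s)-\xi_z(0)\big)\Big]. \tag{5}$$

**Step 1. Untouched points.** We have $R_z(b)\le|U|\le M$. So (4) and Lemma 9(i) give $G_z(0,\delta)\ge0$. By (5), $G_z(0,\delta)$ depends on $z$ only through $x$, because $y$ cancels in $\xi_z(s)-\xi_z(0)$.

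**Step 2. Points reduced by $\bar d$.** On $\mathcal A$, the numbers $s_0$ and $\xi_z(0)$ have the same sign, and $cs_0=r\,\xi_z(0)$. Since $\xi_z$ is strictly increasing, $\xi_z(s_0)/\xi_z(0)>1$. This proves $r<\bar d<1$.

The definition of $\bar d$ says that $(1-\bar d)\xi_z(s_0)=\xi_z(0)-cs_0$. Substituting in (5),
$$G_z(\bar d,\delta)=M\Big[cs_0^2+(1-\bar d)(s-s_0)\big(\xi_z(s)-\xi_z(s_0)\big)\Big]\ge Mcs_0^2=r\phi. \tag{6}$$

**Step 3. Combine the bounds.** Let $\chi=d/\bar d$. Since $G_z$ is affine in its first argument, (6) gives
$$G_z(d,\delta)\ge(1-\chi)G_z(0,\delta)+\chi\,r\phi .$$
By Step 1 and $\mathbb E[\chi\mid X]\le1$, the first term has nonnegative expectation. Identity (3) now gives $\langle a,\delta\rangle\ge\mathbb E[\chi r\phi]$.

**Step 4. Bound $\bar d$.** Since $|\Psi'''|\le\Psi''$ and $|s_0|\le1$,
$$|\xi_z(s_0)-\xi_z(0)|\le c\,(e^{|s_0|}-1)\le2c|s_0|=2r|\xi_z(0)| .$$
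Hence $\bar d\le1-(1-r)/(1+2r)\le3r$.

For logistic regression, $|\xi_z|$ is a shifted and possibly reflected sigmoid, so it is log-concave. This gives $|\xi_z(s_0)|\le|\xi_z(0)|e^{r}$, and so
$$\bar d\le1-(1-r)e^{-r}\le1-(1-r)^2\le2r .\qquad∎$$

### C.2 Proof of Corollary 4

For (i), we have $d\le r<\bar d$ and $r/\bar d\ge1/2$ on $\mathcal A$, so Theorem 3 applies. For (ii), apply it to $d=\chi\bar d\,\mathbf 1_{\mathcal A}$, where $0\le\chi\le1$ and $\mathbb E\chi=\alpha$.

For (iii), take such a $\chi$ and $t\in(0,1)$, and set
$$d=t\chi\min\{1,\bar d/\pi\}\,\mathbf 1_{\mathcal A}.$$
At each $x$, at most one label has a positive score. Since the model is well specified, that label has conditional probability $\pi$. Hence $\mathbb E[d/\bar d\mid X]\le1$.

We have $r/\bar d\ge1/2$ and $r/\pi=|U|/M\ge\phi_+/M$ on $\mathcal A$. Theorem 3 and $t\uparrow1$ therefore give
$$J_\alpha\ge\mathbb E\big[\chi\,\phi_+\min\{1/2,\ \phi_+/M\}\big].$$
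For $u\ge0$ and $0\le\kappa\le1/4$, we have $u\min\{1/2,u\}\ge2\kappa u-\kappa^2$. Apply this with $u=\phi_+/M$ and take the supremum over $\chi$:
$$J_\alpha\ge2\kappa A_\alpha-\kappa^2\alpha M .$$
Here $A_\alpha\ge0$ because $\mathbb E\phi=0$. The choice $\kappa=\min\{A_\alpha/(\alpha M),1/4\}$ gives $J_\alpha\ge\kappa A_\alpha$. ∎

## D Optimality: Proof of Theorem 5

Let $\sigma(t)=1/(1+e^{-t})$. Fix a small $\epsilon>0$ and define
$$V=\sum_jm_j\frac{\pi_j(1-\pi_j)U_j^2}{\rho_jM},\qquad D=\sum_jm_j\Big(1-\frac{\pi_j}{\rho_j}\Big)U_j,\qquad\Phi=\frac{V+\epsilon D/(2M)}{1-\epsilon}.$$
By (1), the bound to be proved is $J_\alpha\le(1+\eta)\alpha V$. Constants in $O(\cdot)$ may depend on everything except $\alpha$ and the removal profile.

**Step 1. The distribution.** Choose $o_j$ and $o$ with $\sigma(o_j)=1-\pi_j$ and $\sigma(o)=\epsilon$. Let $P$ consist of five groups.

| Group | Covariate $x$ | Mass | $P(Y=1\mid x)$ |
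|---|---|---|---|
| 1 | $(0,\ U_j,\ o_j)$ for each $j$ | $\alpha m_j/\rho_j$ | $1-\rho_j$ |
| 2 | $(0,\ \epsilon,\ 0)$ | $2\alpha D/\epsilon$ | $1$ |
| 3 | $(M+1/\epsilon,\ -1/\epsilon,\ o)$ | $\alpha\Phi$ | $\epsilon$ |
| 4 | $(\epsilon,\ 0,\ 0)$ | $1/2$ | $1/2$ |
| 5 | $(0,\ 0,\ 1)$ | $m_0$ | $\sigma(1)+\zeta$ |

Here $m_0=1/2-O(\alpha)$ is the remaining mass, and
$$\zeta=\frac\alpha{m_0}\sum_jm_j\Big(1-\frac{\pi_j}{\rho_j}\Big)o_j .$$
This is a probability distribution for small $\alpha$.

At $\theta_\star=(0,0,1)$, groups 3 and 4 have zero mean gradient. Group 1 contributes $(0,\alpha D,m_0\zeta)$, which groups 2 and 5 cancel. The covariates span $\mathbb R^3$, so $\theta_\star$ is the unique minimizer. If $\rho_j=\pi_j$ for all $j$, then $D=\zeta=0$ and the model is well specified. This proves (iii).

**Step 2. The test function.** Let $b=(1,1,0)$, $a=Hb=\mathbb E[cUX]$ and $h(\theta)=\langle a,\theta\rangle$. In the five groups, $U$ equals $U_j$, $\epsilon$, $M$, $\epsilon$ and $0$. Thus $\|U\|_\infty=M$ when $\epsilon\le M$.

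The atoms of group 1 with label 0 have mass $\alpha m_j$ and score $U_j(1-\pi_j)$. Every other score is at most $\max\{M\epsilon,\epsilon/2\}$. This proves (i) for small $\epsilon$. Summing over the groups and using the definition of $\Phi$,
$$a_1=\frac{\epsilon^2}8+O(\alpha),\qquad a_2=\alpha\Big[MV+\frac{\epsilon D}2-(1-\epsilon)M\Phi\Big]=0,\qquad a_3=O(\alpha).$$

**Step 3. Control every retrained parameter.** Let $0\le d\le1$ with $\mathbb Ed\le\alpha$, and let $\theta$ minimize $F_d$. All logistic residuals have absolute value at most one, and groups 1–3 have total mass $O(\alpha)$. The third optimality condition therefore reads $m_0(\sigma(\theta_3)-\sigma(1))=O(\alpha)$. Hence $\theta_3=1+O(\alpha)$.

Only groups 3 and 4 enter the first optimality condition. In group 3, only the points with label 1 have negative residuals, and their mass is $\alpha\Phi\epsilon$. So this group contributes at least $-\alpha\Phi(1+M\epsilon)$. Group 4 contributes at least $\epsilon\,[\frac14\tanh(\epsilon\theta_1/2)-\alpha]$. The two contributions sum to zero, so
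$$\tanh(\epsilon\theta_1/2)\le4\alpha\Big(1+\frac{\Phi(1+M\epsilon)}\epsilon\Big),$$
and therefore
$$\theta_1\le\frac{8\alpha}{\epsilon^2}\big(\epsilon+\Phi(1+M\epsilon)\big)+O(\alpha^2).$$

**Step 4. Conclusion.** Since $a_1>0$ and $a_2=0$,
$$h(\theta)-h(\theta_\star)=a_1\theta_1+a_3(\theta_3-1)\le\alpha\big(\epsilon+\Phi(1+M\epsilon)\big)+O(\alpha^2).$$
The coefficient of $\alpha$ tends to $V>0$ as $\epsilon\to0$. Choosing first $\epsilon$ and then $\alpha$ small enough proves (ii). ∎

## E Computational Guarantees

### E.1 Proof of Theorem 6

Take $\lambda=M$. For each realization of $T$, identity (3) gives
$$\langle a,\delta\rangle\ge\frac1n\sum_iG_i(\mathbf 1\{i\in T\},\delta).$$
The terms with $i\notin S$ are nonnegative by Step 1 of Appendix C.1.

Fix $i\in S$ and condition on $T\setminus\{i\}$. Let $\delta^0$ and $\delta^1$ be the displacements when $i$ is kept and removed, respectively. The objective without $i$ is $\gamma$-strongly convex, and its gradient at $\theta_\star+\delta^0$ has norm at most $\|x_i\|/n$. Hence $|\langle x_i,\delta^1-\delta^0\rangle|\le\beta_i$.

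Since $G_i$ is affine in its first argument, the conditional expectation of the $i$th term is
$$(1-\bar d_i)G_i(0,\delta^0)+\bar d_iG_i(1,\delta^1)=G_i(\bar d_i,\delta^0)+\bar d_i\big[G_i(1,\delta^1)-G_i(1,\delta^0)\big].$$
The first term on the right is at least $r_i\phi_i$ by (6). By (5), $G_i(1,\delta)$ is affine in $\langle x_i,\delta\rangle$ with slope $-M(1-r_i)\xi_i(0)$. Using $\bar d_i\le2r_i$ and $|\xi_i(0)|=\phi_i/|U_i|$, the second term is at least $-2r_i\phi_i\beta_iM/|U_i|$. Summing over $i\in S$ completes the proof. ∎

### E.2 Proof of Proposition 7

The bounds on $G_z$ above never use the equation $Hb=a$, so they hold for $\hat b$. By Lemma 8,
$$\langle a,\delta\rangle=\mathbb E[G_Z(d,\delta)]+\lambda\gamma\|\delta\|^2+\langle a-H\hat b,\delta\rangle\ge\mathbb E[G_Z(d,\delta)]-\frac{\|a-H\hat b\|^2}{4\lambda\gamma}.$$
Each of the three proofs uses $\lambda\ge M$, and the claim follows. ∎
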